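# Sharp Thresholds for the Stable Separation of Near Invexity from Invexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Kim and Sach introduced near invexity and near infineness as hypotheses for Hartley proper efficiency. We determine when these notions remain weaker than invexity and infineness under perturbation. Let $C\subset\mathbb R^n$ be closed and let $\varphi:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz. If $m\le2$ or $n\le3$, then after almost every perturbation of the form $Ax+\|x\|^2t$, near invexity and invexity coincide at all points of $C$ simultaneously. If $m\ge3$ and $n\ge4$, there are a compact convex set and a quartic map all of whose $C^2$-small perturbations are nearly invex, but not invex, at some point. For semialgebraic data the threshold moves to $m\ge4$, $n\ge5$. Such points then generically form a set of dimension at most $\min\{m-4,n-5\}$, and this bound is attained. The thresholds for infineness are the same, with the additional restriction $m\le n-1$.

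**Key words:** Invexity, Infineness, Linear image of a cone, Proper efficiency, Stability, Vector optimization

## 1. Introduction

Invexity [11] and infineness [18] require the increments of a map to lie in certain convex cones built from its subgradients. In their study of Hartley proper efficiency, Lee, Kim and Sach [15] replaced these cones by their closures. They called the resulting properties near invexity and near infineness, and showed that these still turn the multiplier rule with positive weights into a sufficient condition. Their Corollaries 4.1 and 4.2 identify cases where nothing is gained, among them maps with one component. Their Example 4.1, based on an example of Craven [8], separates the old notions from the new ones at one point, for a map from $\mathbb R^3$ to $\mathbb R^2$.

The separation needs a linear image of a closed convex cone that is not closed. Criteria for closedness were given by Pataki [16]. For a fixed cone, Borwein and Moors [5, 6] proved that almost every linear image is closed, and Dinh and Pham [9] extended this to a fixed closed convex set. Jiang and Sturmfels [12] described the exceptional maps for the semidefinite cone. These results suggest that near invexity differs from invexity only by accident. They do not settle the matter, because a constraint set may have uncountably many tangent cones, and the exceptional point may move with the perturbation.

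Here we find exactly how far the equivalence statements of [15] extend generically. For maps from $\mathbb R^n$ to $\mathbb R^m$, the answer depends on $\mu=\min\{m,n-1\}$. If $\mu\le2$, generic equivalence holds for every closed set and every locally Lipschitz map (Corollary 3.1). This is the lowest case of a sharp estimate for the set of weights at which equivalence fails (Theorem 3.1). If $\mu\ge3$, equivalence can fail for all $C^2$-small perturbations of a polynomial map on a compact convex set (Theorem 4.1). For semialgebraic sets and maps, generic equivalence holds up to $\mu=3$ and no further, and for $\mu\ge4$ the sharp generic bound on the dimension of the exceptional set is $\mu-4$ (Theorems 3.2 and 4.2). Section 5 collects the thresholds, including those for infineness, and relates the examples to Hartley proper efficiency.

## 2. Gap Sets and Reduction Lemmas

We use the notation of [15]. Superscripts label components, $\tau$ denotes transposition, and $F^+$ is the nonnegative dual of a cone $F$. Inequalities between vectors are componentwise. We write $\mathcal H^k$ for Hausdorff measure, so that $\mathcal H^0$ counts points.

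Let $C\subset\mathbb R^n$ be nonempty and closed, with distance function $\rho_C$ and Clarke tangent cone $T_C(x)$ [7]. Let $\psi:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz. A *subgradient matrix* at $x_0\in C$ is a matrix $\xi$ with columns $\xi_i\in\partial\psi^i(x_0)$. The map $\psi$ is *invex*, respectively *infine*, on $C$ at $x_0$ if, for every such $\xi$, the set $\psi(C)-\psi(x_0)$ is contained in

$$\xi^\tau T_C(x_0)+\mathbb R^m_+,\qquad\text{respectively}\qquad \xi^\tau T_C(x_0). \tag{2.1}$$

By [15, Theorems 4.1 and 4.2], $\psi$ is *nearly invex*, respectively *nearly infine*, exactly when the same holds with the closures of the cones (2.1).

Let $\Gamma(\psi)$ be the set of points of $C$ where $\psi$ is nearly invex but not invex. Let $\Gamma_=(\psi)$ be the set where it is nearly infine but not infine. Both are empty if $n=1$, since the cones (2.1) are then polyhedral. We therefore assume $n\ge2$ and put

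$$\mu=\min\{m,n-1\}.$$

DEFINITION 2.1. A pair $(C,\varphi)$ with $C$ compact has a *stable invexity gap* if there are a closed ball $\Omega\supset C$ and $\varepsilon_0>0$ such that $\Gamma(\varphi+h)\ne\emptyset$ for every $C^2$ map $h$ with $\|h\|_{C^2(\Omega)}<\varepsilon_0$. A *stable infineness gap* is defined in the same way using $\Gamma_=$.

The first lemma explains the role of $\mu$. Write $\psi_J=(\psi^i)_{i\in J}$.

LEMMA 2.1.

1. $\Gamma(\psi)\subset\bigcup_{|J|=\mu}\Gamma(\psi_J)$.
2. $\Gamma_=(\psi)\subset\bigcup_\sigma\Gamma(\sigma\psi)$, *where $\sigma$ ranges over the diagonal matrices with diagonal entries $\pm1$.*

*Proof.* 1. Let $x_0\in\Gamma(\psi)$ and $T=T_C(x_0)$. There are $\xi$ and $b\in\psi(C)-\psi(x_0)$ such that the sets $H_i=\{\eta:\xi_i^\tau\eta\le b^i\}$ have no common point in $T$, while some sequence $\eta_k\in T$ satisfies $\limsup_k\xi_i^\tau\eta_k\le b^i$ for all $i$. Necessarily $\|\eta_k\|\to\infty$. A cluster point $v$ of $\eta_k/\|\eta_k\|$ satisfies $v\in T\setminus\{0\}$ and $\xi^\tau v\le0$.

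The sets $T+\mathbb Rv$ and those $H_i$ for which $\xi_i^\tau v=0$ have no common point. Otherwise, adding a large multiple of $v$ to such a point would give an element of $T\cap\bigcap_{i=1}^mH_i$. By Helly's theorem in $\mathbb R^n/\mathbb Rv$, at most $n$ of these sets already have empty intersection.

The cone $\xi^\tau\mathbb R^n+\mathbb R^m_+$ is closed and so contains $b$. Hence $\bigcap_iH_i\ne\emptyset$, and $T+\mathbb Rv$ must be among the selected sets. Thus $T\cap\bigcap_{i\in J}H_i=\emptyset$ for some $J$ with $|J|=\mu$. Near invexity passes to $\psi_J$, so $x_0\in\Gamma(\psi_J)$.

2. If $\psi$ is nearly infine at $x_0$, each $\sigma\psi$ is nearly invex there. Suppose each $\sigma\psi$ is invex. Then for every $\xi$ and $b\in\psi(C)-\psi(x_0)$, the convex set $\xi^\tau T_C(x_0)-b$ meets every closed orthant. Such a set contains $0$. Indeed, joining points in adjacent orthants shows that its section by $\{y^m=0\}$ meets every closed orthant of $\mathbb R^{m-1}$, and induction applies. Hence $\psi$ is infine at $x_0$. □

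To handle all subgradient matrices together, we use the cone underlying Reiland's version of invexity [17]. Let $\psi^0(x;\eta)$ be the vector of Clarke directional derivatives, and set

$$E_\psi(x)=\{(\eta,s)\in T_C(x)\times\mathbb R^m:\ s\ge\psi^0(x;\eta)\}.$$

This is a closed convex cone. Denote its projection onto $\mathbb R^m$ by $K_\psi(x)$. For every subgradient matrix $\xi$ and every $C^1$ map $h$,

$$K_\psi(x)\subset\xi^\tau T_C(x)+\mathbb R^m_+,\qquad K_{\psi+h}(x)=[Dh(x),I]\,E_\psi(x). \tag{2.2}$$

Since $K_\psi(x)+\mathbb R^m_+\subset K_\psi(x)$, we also have

$$\overline{K_\psi(x)}+\operatorname{int}\mathbb R^m_+\subset K_\psi(x). \tag{2.3}$$

DEFINITION 2.2. A vector $\lambda\ge0$ with $\sum_i\lambda^i=1$ is a *gap weight* of $\psi$ if $\lambda^\tau\psi$ has two minimizers $x_0,x_1$ on $C$ such that $x_0\in\Gamma(\psi)$ and

$$\psi(x_1)-\psi(x_0)\notin\xi^\tau T_C(x_0)+\mathbb R^m_+ \tag{2.4}$$

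for some subgradient matrix $\xi$ at $x_0$. The set of gap weights is denoted by $W(\psi)$.

LEMMA 2.2. *If $x_0\in\Gamma(\psi)$, then $W(\psi)\ne\emptyset$, and $\psi(C)-\psi(x_0)$ is contained in $\overline{K_\psi(x_0)}$ but not in $K_\psi(x_0)$.*

*Proof.* Put $T=T_C(x_0)$. Choose $x_1$ and $\xi$ satisfying (2.4), and let $b=\psi(x_1)-\psi(x_0)$. By (2.2), $b\notin K_\psi(x_0)$. Moreover, $b$ is a boundary point of the convex cone $\overline{\xi^\tau T+\mathbb R^m_+}$, which contains $\psi(C)-\psi(x_0)$. A normalized supporting functional at $b$ is therefore a gap weight.

Now let $\lambda\in K_\psi(x_0)^+$. Then $\lambda\ge0$, and the support function $\lambda^\tau\psi^0(x_0;\cdot)$ of the compact convex set $\sum_i\lambda^i\partial\psi^i(x_0)$ is nonnegative on $T$. By separation, this set meets $T^+$. Thus $\tilde\xi\lambda\in T^+$ for some subgradient matrix $\tilde\xi$. Near invexity shows that $\lambda$ is nonnegative on $\psi(C)-\psi(x_0)$. The bipolar theorem gives the remaining inclusion. □

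The next lemma is a form of the generic closedness theorem of [5, 6, 9]. We include a proof of the version needed here.

LEMMA 2.3. *Let $F\subset\mathbb R^n\times\mathbb R^k$ be a closed convex cone. For almost every $A\in\mathbb R^{k\times n}$, the matrix $M=[A,I]$ satisfies*

$$F\cap\ker M=\{0\}\qquad\text{or}\qquad MF=\mathbb R^k. \tag{2.5}$$

*In either case $MF$ is closed.*

*Proof.* We first prove (2.5) for almost every matrix $M$ with $k$ rows, for a closed convex cone $F$ in any Euclidean space. Both alternatives are open conditions on $M$. If $k=1$ and both fail, then $M$ or $-M$ lies on the boundary of $F^+$, which is a null set.

For $k>1$, let $M'$ consist of the first $k-1$ rows. By induction we may assume that $M'$ satisfies (2.5). If $F\cap\ker M'=\{0\}$, we are done. Otherwise $M'F=\mathbb R^{k-1}$, and we apply the case of one row to $F\cap\ker M'$. For almost every last row, either $F\cap\ker M=\{0\}$ or $\{0\}\times\mathbb R\subset MF$. The latter gives $MF=\mathbb R^k$.

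By Fubini's theorem, there is an invertible $B$ such that $[A,B]$ satisfies (2.5) for almost every $A$. Multiplying on the left by $B^{-1}$ proves the assertion. The closedness statement is standard. □

REMARK 2.1. The relations $b\in[A,I]E_\psi(x)$ and $b\in\overline{[A,I]E_\psi(x)}$ are Borel in $(x,A,b)$, for $x\in C$. Indeed, the function

$$\rho_C^0(x;\eta)+\sum_i\max\{0,(\psi^0(x;\eta)+A\eta-b)^i\}$$

is nonnegative, Borel, and continuous in $\eta$. The first relation says that its infimum over the rational points of some ball $\|\eta\|\le j$, $j\in\mathbb N$, is zero. By (2.3), the second says that the first holds at $b+j^{-1}(1,\dots,1)^\tau$ for every $j$. We shall also use that projections of Borel sets, called analytic sets, are Lebesgue measurable [13].

## 3. Generic Equivalence Theorems

Fix a locally Lipschitz map $\varphi:\mathbb R^n\to\mathbb R^m$ and consider the family

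$$\varphi_{A,t}(x)=\varphi(x)+Ax+\|x\|^2t,\qquad (A,t)\in\mathbb R^{m\times n}\times\mathbb R^m=\mathbb R^N,$$

where $N=m(n+1)$. We need two known facts.

(F1) For a finite concave function on $\mathbb R^k$ and $0<j<k$, the points where the superdifferential has dimension at least $j$ are covered by countably many Lipschitz graphs of dimension $k-j$ [19].

(F2) If $Z\subset\mathbb R^l\times\mathbb R^N$ and $\mathcal H^{k+N}(Z)=0$, with $k\ge0$, then almost every section of $Z$ over $\mathbb R^N$ is $\mathcal H^k$-null [10, 2.10.25].

It is known that, for almost every weight, all minimizers of a weighted sum give the same objective vector; see [14] for a recent treatment. The exceptional normalized weights can still have positive $\mathcal H^{m-2}$ measure. We show that, generically, almost none of them is a gap weight.

THEOREM 3.1. *Let $C$ be closed, let $\varphi$ be locally Lipschitz, and let $m\ge2$. Then for almost every $(A,t)$,*

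$$\mathcal H^{m-2}(W(\varphi_{A,t}))=0.$$

*Proof.* By countable additivity and symmetry, it suffices to consider weights with $\lambda^m>0$ whose points $x_0,x_1$ lie in a fixed nonempty set $C_R=\{x\in C:\|x\|\le R\}$. Renormalize them as $\lambda=(\lambda',1)$, which does not affect null sets. A prime denotes deletion of the last row or component.

Put $a=A^\tau\lambda$, $a_0=\lambda^\tau t$ and $w=(\lambda',a,a_0)\in\mathbb R^{m+n}$. The map

$$(\lambda',A,t)\longmapsto(w,A',t') \tag{3.1}$$

is a diffeomorphism. Consider the concave function

$$\operatorname{val}(w)=\min_{x\in C_R}\{\lambda^\tau\varphi(x)+a^\tau x+a_0\|x\|^2\}, \tag{3.2}$$

and let $\Sigma_j$ be the set where its superdifferential has dimension at least $j$. Each minimizer $x$ gives the supergradient $(\varphi'(x),x,\|x\|^2)$. No three distinct points of a paraboloid are collinear. Hence there is one minimizer when $w\notin\Sigma_1$, and there are at most two when $w\notin\Sigma_2$.

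Let $Z$ consist of the triples $(w,A',t')$ with $w\in\Sigma_1$ for which some minimizer $x$ in (3.2) satisfies

$$\lambda^\perp\cap\overline K\not\subset K,\qquad K=K_{\varphi_{A,t}}(x). \tag{3.3}$$

By Remark 2.1, $Z$ is analytic. By (2.2) and Lemma 2.2, every gap weight under consideration gives a point of $Z$.

Fix $w\notin\Sigma_2$, $t'$, and one of the at most two minimizers $x$. We claim that (3.3) holds only for a null set of matrices $A'$. Put $B=A+2tx^\tau$, so that $K=[B,I]E_\varphi(x)$. Since $B^\tau\lambda=a+2a_0x$, the cone

$$F=\{(\eta,s)\in E_\varphi(x):\lambda^\tau(B\eta+s)=0\}$$

does not depend on $A'$. Deleting $s^m$ identifies $F$ with a closed convex cone in $\mathbb R^n\times\mathbb R^{m-1}$. By Lemma 2.3, this cone and $[B',I]$ satisfy (2.5) for almost every $A'$. The first alternative gives $E_\varphi(x)\cap\ker[B,I]=\{0\}$, so $K$ is closed. The second gives $\lambda^\perp\subset K$. Both exclude (3.3), and the claim follows.

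By (F1), $\Sigma_1$ is covered by countably many Lipschitz graphs of dimension $m+n-1$, and $\Sigma_2$ is null on each of them. The variables $(A',t')$ range over a space of dimension $(m-1)(n+1)$, and

$$(m+n-1)+(m-1)(n+1)=N+m-2.$$

Fubini's theorem in the coordinates of each graph gives $\mathcal H^{N+m-2}(Z)=0$. It remains to undo (3.1) and apply (F2). □

COROLLARY 3.1. *Let $C$ be closed, let $\varphi$ be locally Lipschitz, and let $\mu\le2$. Then $\Gamma(\varphi_{A,t})=\Gamma_=(\varphi_{A,t})=\emptyset$ for almost every $(A,t)$.*

*Proof.* Changing signs and deleting components preserve the form of the perturbation. By Lemma 2.1 it suffices to treat $\Gamma$ with $m\le2$. The case $m=1$ is [15, Corollary 4.1]. If $m=2$, Theorem 3.1 gives $W(\varphi_{A,t})=\emptyset$ almost everywhere, and Lemma 2.2 applies. □

For semialgebraic sets one more component is allowed. The proof counts dimensions, as is customary in generic semialgebraic optimization [2]. We use the Tarski–Seidenberg theorem and the fibre dimension formula [1].

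THEOREM 3.2. *Let $C$ be closed and semialgebraic. Let $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is locally Lipschitz and semialgebraic and $\varphi_2$ is $C^2$. For almost every $(A,t)$ the following hold.*

1. *If $\mu\le3$, then $\Gamma(\varphi_{A,t})=\Gamma_=(\varphi_{A,t})=\emptyset$.*
2. *If $\mu\ge4$ and $\varphi_2=0$, both sets have dimension at most $\mu-4$.*

*Proof.* By Lemma 2.1 and Corollary 3.1, it suffices to treat $\Gamma$ with $m=\mu\ge3$. Put $K(x,B)=[B,I]E_{\varphi_1}(x)$ and

$$Z=\{(x,B)\in C\times\mathbb R^{m\times n}:K(x,B)\text{ is not closed}\}.$$

This set is semialgebraic. We first prove

$$\dim Z\le mn+m-3. \tag{3.4}$$

By [3, Corollary 9], the domain of a lower semicontinuous semialgebraic function has a finite semialgebraic stratification on which every Clarke subgradient projects to the gradient along the stratum. Apply this to the indicator of $C$ and to each $\varphi_1^i$, and take a common refinement. We obtain a finite partition of $C$ into semialgebraic manifolds $M$ such that, for $x\in M$, the tangent space $T_xM$ lies in $T_C(x)$ and $\varphi_1^0(x;\cdot)$ is linear on it.

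Let $d=\dim M$. By Lemma 2.3, each fibre of $Z$ has dimension at most $mn-1$. This proves (3.4) over $M$ when $d\le m-2$.

Suppose $d\ge m-1$. The cone $K(x,B)$ contains the range of the linear map

$$T_xM\ni\eta\longmapsto\varphi_1^0(x;\eta)+B\eta.$$

A convex cone containing a hyperplane through $0$ is closed. Hence this map has rank at most $m-2$ when $(x,B)\in Z$. That is a condition of codimension $2(d-m+2)$ on $B$. The part of $Z$ over $M$ therefore has dimension at most

$$d+mn-2(d-m+2)\le mn+m-3,$$

and (3.4) is proved.

The parameter $t$ saves one further dimension. For $(x,B,t)\in Z\times\mathbb R^m$ put

$$\Pi(x,B,t)=(A,t),\qquad A=B-D\varphi_2(x)-2tx^\tau.$$

Then $K_{\varphi_{A,t}}(x)=K(x,B)$, and for $x_1\in C$ the increment $\varphi_{A,t}(x_1)-\varphi_{A,t}(x)$ equals

$$\varphi(x_1)-\varphi(x)+(B-D\varphi_2(x))(x_1-x)+\|x_1-x\|^2t. \tag{3.5}$$

Let $Y$ be the set of $(x,B,t)$ for which all vectors (3.5) lie in $\overline{K(x,B)}$, but not all lie in $K(x,B)$. By Lemma 2.2, $\Gamma(\varphi_{A,t})$ is contained in the projection of $Y\cap\Pi^{-1}(A,t)$ onto $C$.

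If $(x,B,t)\in Y$ and we add a positive multiple of $(1,\dots,1)^\tau$ to $t$, then (2.3) puts all vectors (3.5) in $K(x,B)$. Thus each fibre of $Y$ over $Z$ meets every line in that direction at most once.

If $\varphi_2=0$, then $Y$ and $\Pi$ are semialgebraic, and $\dim Y\le\dim Z+m-1\le N+m-4$. Almost every fibre of $\Pi|_Y$ has dimension at most $m-4$, which proves 2.

For 1, let $m=3$. The set $Z$ is a finite union of manifolds of dimension at most $mn$. By Remark 2.1, $Y$ is a difference of analytic sets, so Fubini's theorem gives $\mathcal H^N(Y)=0$. Since $\Pi$ is locally Lipschitz, $\Pi(Y)$ is null. □

Infineness is subject to one more restriction.

PROPOSITION 3.1. *Let $C$ be closed, let $\varphi$ be locally Lipschitz, and let $m\ge n$. Then $\Gamma_=(\varphi_{A,t})=\emptyset$ for almost every $(A,t)$.*

*Proof.* Let $V=\operatorname{span}(C-C)$ and $k=\dim V\le m$. Fix $k+1$ affinely independent points of $C$. For almost every $(A,t)$, their images under $\varphi_{A,t}$ are affinely independent. If such a map is nearly infine at $x_0$, then $\dim\xi^\tau V\ge k$ for each subgradient matrix $\xi$, because $T_C(x_0)\subset V$. Hence $\xi^\tau$ is injective on $V$, and $\xi^\tau T_C(x_0)$ is closed. □

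## 4. Stable Examples

We first assume $m\ge3$ and $n=m+1$, and put $d=m-2$. Write $x=(u,z)$, where $u\in\mathbb R^d$ and $z=(\alpha,\beta,\gamma)\in\mathbb R^3$.

We shall build convex sets with a $d$-dimensional ridge along which the tangent cone depends on two freely prescribed continuous parameters. A ridge point will belong to the gap set whenever these parameters take values determined by the map.

We start from the cone behind [15, Example 4.1] and [8, Example 2.2.8],

$$L=\{z:\alpha\ge0,\ \gamma\ge0,\ 2\alpha\gamma\ge\beta^2\}.$$

For $\vartheta$ in the disc $\Theta=\{\vartheta\in\mathbb R^2:\|\vartheta\|\le1/10\}$, let

$$L_\vartheta=\{z:(\alpha,\beta,\gamma-\vartheta^1\alpha-\vartheta^2\beta)\in L\}.$$

Fixed neighbourhoods of $c=(1,0,1)$ and of $(2,1,2)$ lie in all these cones. Put

$$r(u)=(u,\|u\|^2c),\qquad \pi_w(u,z)=z-2(w^\tau u)c,\qquad p=(e_d,2,1,2),$$

where $e_d$ is the last unit vector of $\mathbb R^d$. Then $\|p\|^2=10$, the kernel of $\pi_u$ is the range of $Dr(u)$, and

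$$\pi_w((u,z)-r(w))=z-\|u\|^2c+\|u-w\|^2c. \tag{4.1}$$

Let $\Omega=\{x:\|x\|\le4\}$ and $U=[-\delta,\delta]^d$. For a continuous map $\theta:U\to\Theta$, define the compact convex set

$$C_\theta=\{x\in\Omega:\ \pi_w(x-r(w))\in L_{\theta(w)}\ \text{for all }w\in U\}.$$

LEMMA 4.1. *There is a neighbourhood $V$ of $p$ such that, for all sufficiently small $\delta$ and all continuous $\theta:U\to\Theta$, the set $C_\theta$ contains $V\cup r(U)$ and*

$$T_{C_\theta}(r(u))=\pi_u^{-1}(L_{\theta(u)}),\qquad u\in\operatorname{int}U. \tag{4.2}$$

*Proof.* For $x$ near $p$ and $w$ near $0$, the vector $\pi_w(x-r(w))$ is near $(2,1,2)$. This gives $V$. Take $\delta$ so small that $r(U)\subset\operatorname{int}\Omega$. Then (4.1) gives $r(U)\subset C_\theta$.

By convexity, the tangent cone is the closed cone generated by $C_\theta-r(u)$. It is contained in the right side of (4.2) by definition. It contains $\ker\pi_u$ because $r(U)\subset C_\theta$.

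Let $z\in\operatorname{int}L_{\theta(u)}$. For small $s>0$ we have $sz+\|u-w\|^2c\in L_{\theta(w)}$ for all $w\in U$. For $w$ near $u$ this holds because $z\in L_{\theta(w)}$. For the remaining $w$ it holds because $c$ is uniformly interior to the cones. By (4.1), $r(u)+s(0,z)\in C_\theta$. Taking sums and closures proves (4.2). □

Next define

$$f(x)=\|x-p\|^2\bigl(\|x\|^2+\varepsilon(\gamma+u^1\alpha)\bigr),\qquad \Phi(x)=(u,\beta,f(x)).$$

When $\varepsilon=0$, the function $f$ is positive except at $0$ and $p$, where its Hessian is $20I$. We can therefore fix disjoint closed balls $B_0,B_1\subset\operatorname{int}\Omega$ centred at $0,p$, and then a small $\varepsilon>0$, such that $\nabla^2f$ is positive definite on both balls and $f>0$ on $\Omega\setminus\operatorname{int}(B_0\cup B_1)$. Note that

$$f(0)=f(p)=0,\qquad\nabla f(p)=0,\qquad\nabla f(0)=10\varepsilon e_\gamma.$$

For $\Psi\in C^2(\Omega,\mathbb R^m)$ and $y\in\mathbb R^{m-1}$, put $\lambda=(-y,1)$ and $\ell=\lambda^\tau\Psi$. Consider the system

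$$\nabla\ell(q)=0,\qquad Dr(u)^\tau\nabla\ell(r(u))=0,\qquad\ell(q)=\ell(r(u)) \tag{4.3}$$

in the unknowns $(q,y)$. These equations are $C^1$ in $(\Psi,u,q,y)$, with the $C^2$ norm on $\Psi$. At $(\Psi,u)=(\Phi,0)$ they have the solution $(p,0)$.

The linearization in $(q,y)$ is invertible there. In the homogeneous linearized system, the second equation gives $\dot y^1=\dots=\dot y^d=0$, the third gives $\dot y^d+\dot y^{d+1}=0$, and the first then gives $\nabla^2f(p)\dot q=0$. The implicit function theorem yields $C^1$ solutions $q(\Psi,u)$ and $y(\Psi,u)$ near $(\Phi,0)$.

Put $\Xi=D\Psi(r(u))$ and $\omega=\nabla_z\ell(r(u))$. The second equation of (4.3) says that

$$\Xi^\tau\lambda=\pi_u^\tau\omega. \tag{4.4}$$

At $(\Phi,0)$ we have $\omega=(0,0,10\varepsilon)$, and $\Xi$ is surjective with kernel $\mathbb Re_\alpha$. Hence, nearby, $\omega^3>0$, the matrix $\Xi$ is surjective, and its kernel is spanned by a vector $v$ close to $e_\alpha$ with $\pi_uv=(1,\kappa,\kappa')$. Define

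$$g(\Psi,u)=\left(\frac{\kappa^2}{2}-\frac{\omega^1}{\omega^3},\ -\kappa-\frac{\omega^2}{\omega^3}\right). \tag{4.5}$$

This map is $C^1$ and $g(\Phi,0)=0$.

We need first-order expansions at $\Psi=\Phi$. Since $f(r(u))=10(1+\varepsilon)\|u\|^2+O(\|u\|^3)$, system (4.3) gives, up to terms $O(\|u\|^2)$,

$$y^i=20(1+\varepsilon)u^i\quad(i\le d),\qquad y^{d+1}=-y^d. \tag{4.6}$$

Here $\kappa=0$. To the same order, $\omega^1=10\varepsilon u^1$ and $\omega^2=-y^{d+1}$. Therefore

$$g(\Phi,u)=\bigl(-u^1,\ -2(1+\varepsilon)\varepsilon^{-1}u^d\bigr)+O(\|u\|^2). \tag{4.7}$$

Finally, to make the multiplier positive, let $S$ be the invertible linear map

$$Sb=\Bigl(b^1,\dots,b^{m-1},\,b^m-\sum_{i<m}b^i\Bigr).$$

Then $\hat\lambda=(1-y^1,\dots,1-y^{m-1},1)$ satisfies $S^\tau\hat\lambda=\lambda$.

LEMMA 4.2. *There are $\delta>0$, $\Lambda>0$ and a $C^2$ neighbourhood $\mathcal U$ of $\Phi$ with the following properties for every $\Psi\in\mathcal U$.*

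1. *The map $g(\Psi,\cdot)$ is $\Lambda$-Lipschitz from $U$ into $\Theta$. The map $y(\Psi,\cdot)$ is bi-Lipschitz on $U$, and $\|y\|\le1/2$.*
2. *Let $\theta:U\to\Theta$ be continuous, and let $u\in\operatorname{int}U$ satisfy $\theta(u)=g(\Psi,u)$. Then, on $C_\theta$, the point $r(u)$ belongs to $\Gamma(S\Psi)\cap\Gamma_=(S\Psi)$, and the normalization of $\hat\lambda$ belongs to $W(S\Psi)$.*

*Proof.* Statement 1 follows from (4.6) and continuous differentiability at $(\Phi,0)$. Shrink $\delta$ and $\mathcal U$ so that Lemma 4.1 applies and the following hold on $\mathcal U\times U$:

(a) $r(u)\in B_0$, $q\in V\cap B_1$, and $\|v-e_\alpha\|\le1/2$;

(b) $\ell$ is convex on each of $B_0,B_1$, and $\ell>\ell(r(u))$ on $\Omega\setminus(B_0\cup B_1)$;

(c) the vector $b=\Psi(q)-\Psi(r(u))$ does not lie in $\Xi(\ker\pi_u)$.

For (c), note that at $(\Phi,0)$ the vector $b=(e_d,1,0)$ and the $d$ columns of $\Xi Dr(0)$ are linearly independent. None of these choices depends on $\theta$.

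Let $\vartheta=\theta(u)=g(\Psi,u)$, $x_0=r(u)$ and $T=T_{C_\theta}(x_0)$. By (4.5),

$$\frac{\omega^\tau z}{\omega^3}=(\gamma-\vartheta^1\alpha-\vartheta^2\beta)-\kappa\beta+\frac{\kappa^2}{2}\alpha.$$

For $z\in L_\vartheta$ with $\alpha>0$, this is at least $(\beta-\kappa\alpha)^2/(2\alpha)$, with equality on the boundary of the cone. For $z\in L_\vartheta$ with $\alpha=0$, we have $\beta=0$ and the expression equals $\gamma\ge0$. Thus $\omega\in L_\vartheta^+$, and its zeros in $L_\vartheta$ form one ray, on which $\beta=\kappa\alpha$. Since $\omega^\tau\pi_uv=0$ by (4.4), this ray is generated by $\pi_uv$. Using (4.2), we obtain

$$\Xi^\tau\lambda\in T^+,\qquad\{\eta\in T:\lambda^\tau\Xi\eta=0\}=\ker\pi_u+\mathbb R_+v. \tag{4.8}$$

Suppose that $\tilde\lambda\in(\Xi T)^+$. Then $\Xi^\tau\tilde\lambda=\pi_u^\tau\tilde\omega$ for some $\tilde\omega\in L_\vartheta^+$, and $\tilde\omega^\tau\pi_uv=0$. The boundary of $L_\vartheta$ is smooth at $\pi_uv$, so $\tilde\omega\in\mathbb R_+\omega$. As $\Xi^\tau$ is injective, $\tilde\lambda\in\mathbb R_+\lambda$. Together with (4.8) and $\Xi v=0$, this gives

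$$\overline{\Xi T}=\{s:\lambda^\tau s\ge0\},\qquad \Xi T\cap\lambda^\perp=\Xi(\ker\pi_u). \tag{4.9}$$

Both $x_0$ and $q$ minimize $\ell$ on $C_\theta$. Indeed, $\ell\ge\ell(x_0)$ on $C_\theta\cap B_0$ by convexity, since $C_\theta-x_0\subset T$ and $\nabla\ell(x_0)\in T^+$. On $B_1$, convexity and (4.3) give $\ell\ge\ell(q)=\ell(x_0)$. Condition (b) covers the remaining points. By the first identity in (4.9), $S\Psi$ is nearly infine, and hence nearly invex, at $x_0$.

Suppose that $Sb=S\Xi\eta+s$ with $\eta\in T$ and $s\ge0$. Multiplying by $\hat\lambda^\tau$ gives

$$0=\lambda^\tau\Xi\eta+\hat\lambda^\tau s.$$

Both terms are nonnegative and all components of $\hat\lambda$ are positive, so $s=0$. Then $b\in\Xi T\cap\lambda^\perp$, contrary to (4.9) and (c). Thus $S\Psi$ is neither invex nor infine at $x_0$, and Definition 2.2 holds with $x_1=q$. □

It remains to find one map $\theta$ whose graph meets the graph of every $g(\Psi,\cdot)$. For $d=1$ these graphs are curves in $\mathbb R^3$, so transversality cannot provide the intersection. Persistent intersections of this kind are familiar from the blenders of Bonatti and Díaz [4]. Here the classical diagonal argument suffices.

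THEOREM 4.1. *Let $\mu=\min\{m,n-1\}\ge3$. There are a compact convex set $C\subset\mathbb R^n$ and a polynomial map $\varphi:\mathbb R^n\to\mathbb R^m$ of degree four such that, for every $C^2$ map $h$ of sufficiently small $C^2$ norm on a fixed ball containing $C$,*

$$\dim_H\Gamma(\varphi+h)\ge\mu-2.$$

*If $m\le n-1$, the sets $\Gamma(\varphi+h)\cap\Gamma_=(\varphi+h)$ and $W(\varphi+h)$ also have Hausdorff dimension at least $m-2$.*

*Proof.* First let $n=m+1$ and take $\varphi=S\Phi$. Let $\mathcal K$ be the set of all $\Lambda$-Lipschitz maps $U\to\Theta$. It is convex and compact in the uniform norm.

Let $G\subset[0,1/2]$ consist of the sums $\sum_{j\ge1}a_j2^{-j}$ with $a_j\in\{0,1\}$ and $a_j=0$ whenever $j$ is a square. Such expansions are unique, so $G$ is compact and the digits are continuous on it. The digits $(a_{k^2+1})_{k\ge1}$ define a continuous surjection $G\to\{0,1\}^{\mathbb N}$.

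Every fibre of this surjection has Hausdorff dimension one. Indeed, at most $2\sqrt j$ of the first $j$ digits are prescribed on a fibre. Choosing the other digits independently and uniformly gives each half-open dyadic interval of length $2^{-j}$ mass at most $2^{-j+2\sqrt j}$, and the mass distribution principle applies.

Every nonempty compact metric space is a continuous image of $\{0,1\}^{\mathbb N}$ [13]. We thus obtain a continuous surjection $\chi:\delta G\to\mathcal K$ all of whose fibres have dimension one. Extend it continuously to $[-\delta,\delta]$, affinely on the gaps and constantly beyond the extreme points of $\delta G$. Define

$$\theta(u)=\chi(u^1)(u),\qquad C=C_\theta.$$

For small $h$, the map $\Psi=\Phi+S^{-1}h$ lies in $\mathcal U$, so $g(\Psi,\cdot)\in\mathcal K$. The equality $\theta(u)=g(\Psi,u)$ holds on

$$\{s\in\delta G:\chi(s)=g(\Psi,\cdot)\}\times(-\delta,\delta)^{d-1},$$

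a set of dimension $d=m-2$. The maps $r$ and $y(\Psi,\cdot)$ are bi-Lipschitz on $U$, and the normalized vector $\hat\lambda$ is a bi-Lipschitz function of $y$ for $\|y\|\le1/2$. Lemma 4.2 now gives all the assertions.

If $n>m+1$, replace $C$ by $C\times\{0\}$ and let $\varphi$ be independent of the new variables. Tangent cones become $T\times\{0\}$, so the preceding result applies to the restriction of $h$.

If $m>n-1$, use the construction with $\mu=n-1$ components and append $m-\mu$ copies of $-\alpha$. Consider a gap point supplied by Lemma 4.2 for the first $\mu$ perturbed components. Their derivatives vanish on $v$, and $v\in T$ by (4.8). By (a), the derivatives of the added components are negative on $v$ when $h$ is small. Given a sequence $\eta_k\in T$ that verifies near invexity for the first $\mu$ components, we may therefore add large multiples of $v$ to satisfy the new inequalities as well. Invexity still fails, since it fails for a subfamily. □

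THEOREM 4.2. *Let $\mu\ge4$. There are a compact convex semialgebraic set $C\subset\mathbb R^n$ and a polynomial map $\varphi:\mathbb R^n\to\mathbb R^m$ of degree four such that, for every $h$ that is small in the sense of Theorem 4.1, the set $\Gamma(\varphi+h)$ contains a nonempty $C^1$ manifold of dimension $\mu-4$. If $m\le n-1$, this manifold also lies in $\Gamma_=(\varphi+h)$.*

*Proof.* Let $n=m+1$, $\varphi=S\Phi$ and $\theta\equiv0$. The set $C_\theta$ is semialgebraic by the Tarski–Seidenberg theorem. Since $d\ge2$, formula (4.7) shows that $D_ug(\Phi,0)$ has rank two. By the implicit function theorem, for every $\Psi$ near $\Phi$ the equation $g(\Psi,u)=0$ defines near $0$ a nonempty $C^1$ manifold of dimension $d-2=m-4$. Lemma 4.2 applies to its image under $r$. The other pairs $(m,n)$ are treated as in Theorem 4.1. □

REMARK 4.1. These theorems apply in particular to $h(x)=Ax+\|x\|^2t$ for all small $(A,t)$. Hence the dimension $\mu-4$ in Theorem 3.2 cannot be lowered. Neither can the exponent $m-2$ in Theorem 3.1 when $3\le m\le n-1$.

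## 5. The Thresholds and Hartley Proper Efficiency

The preceding results fit together as follows.

THEOREM 5.1. *Consider pairs $(C,\varphi)$ with $C\subset\mathbb R^n$ compact and $\varphi:\mathbb R^n\to\mathbb R^m$ locally Lipschitz.*

1. *A pair with a stable invexity gap exists if and only if $m\ge3$ and $n\ge4$. A pair with a stable infineness gap exists if and only if $3\le m\le n-1$.*
2. *Require in addition that $C$ be semialgebraic and that $\varphi$ be the sum of a semialgebraic map and a $C^2$ map. Then a stable invexity gap exists if and only if $m\ge4$ and $n\ge5$, and a stable infineness gap exists if and only if $4\le m\le n-1$.*

*In every case of existence, $C$ can be chosen convex and $\varphi$ polynomial of degree four.*

*Proof.* Existence follows from Theorems 4.1 and 4.2. In all remaining cases, Corollary 3.1, Theorem 3.2 or Proposition 3.1 supplies arbitrarily small $(A,t)$ for which the relevant gap set is empty. □

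REMARK 5.1. Let $m\le n-1$ in Theorem 4.1 or 4.2, and consider minimizing $\psi=\varphi+h$ on $C$ with ordering cone $\mathbb R^m_+$. At each gap point $x_0$ constructed above, (4.8) gives

$$0\in\sum_{i=1}^m\hat\lambda^i\nabla\psi^i(x_0)+N_C(x_0),\qquad\hat\lambda^i>0,$$

where $N_C(x_0)$ is the Clarke normal cone. Thus [15, Theorem 5.1] certifies that $x_0$ is Hartley properly efficient, although $\psi$ is not invex there. This happens for an open set of objectives, with $x_0$ depending on the objective. By contrast, the example in [15] has $\mu=2$, so almost every perturbation $Ax+\|x\|^2t$ of it removes the distinction at all points.

## References

1. Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*. Springer, Berlin.
2. Bolte, J., Daniilidis, A. and Lewis, A.S. (2011), Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research* 36, 55–70.
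3. Bolte, J., Daniilidis, A., Lewis, A.S. and Shiota, M. (2007), Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization* 18, 556–572. Numbering as in arXiv:math/0601530.
4. Bonatti, C. and Díaz, L.J. (1996), Persistent nonhyperbolic transitive diffeomorphisms. *Annals of Mathematics* 143, 357–396.
5. Borwein, J.M. and Moors, W.B. (2009), Stability of closedness of convex cones under linear mappings. *Journal of Convex Analysis* 16, 699–705.
6. Borwein, J.M. and Moors, W.B. (2010), Stability of closedness of convex cones under linear mappings II. *Journal of Nonlinear Analysis and Optimization* 1, 1–7.
7. Clarke, F.H. (1983), *Optimization and Nonsmooth Analysis*. Wiley-Interscience, New York.
8. Craven, B.D. (1978), *Mathematical Programming and Control Theory*. Chapman and Hall, London.
9. Dinh, S.T. and Pham, T.-S. (2021), Stability of closedness of closed convex sets under linear mappings. *Journal of Convex Analysis* 28, 1281–1291.
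10. Federer, H. (1969), *Geometric Measure Theory*. Springer, New York.
11. Hanson, M.A. (1981), On sufficiency of the Kuhn–Tucker conditions. *Journal of Mathematical Analysis and Applications* 80, 545–550.
12. Jiang, Y. and Sturmfels, B. (2020), Bad projections of the PSD cone. arXiv:2006.09956.
13. Kechris, A.S. (1995), *Classical Descriptive Set Theory*. Springer, New York.
14. Klemenc, J. and Scagliotti, A. (2026), Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493.
15. Lee, G.M., Kim, D.S. and Sach, P.H. (2005), Characterizations of Hartley proper efficiency in nonconvex vector optimization. *Journal of Global Optimization* 33, 273–298.
16. Pataki, G. (2007), On the closedness of the linear image of a closed convex cone. *Mathematics of Operations Research* 32, 395–412.
17. Reiland, T.W. (1990), Nonsmooth invexity. *Bulletin of the Australian Mathematical Society* 42, 437–446.
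18. Sach, P.H., Lee, G.M. and Kim, D.S. (2003), Infine functions, nonsmooth alternative theorems and vector optimization problems. *Journal of Global Optimization* 27, 51–81.
19. Zajíček, L. (1979), On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Mathematical Journal* 29, 340–348.
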